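# Self-sufficient ICA with a Single Signal: A Classification and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-sufficient ICA (Liu, 2025) separates independent sequences from a non-linear mixture with an invertible map whose outputs are each best predicted from their own context. We show that, for a regular class of sources, one output suffices and the de-mixing need not be invertible. The class consists of sequences of length at least three, with positive densities whose conditionals satisfy analyticity, completeness and compactness conditions. Consider a non-constant, locally Lipschitz scalar signal whose masked values are predicted as well from its own context as from the whole observed context. We prove that it depends on only one source. The only exceptions arise from sources that are reparametrized Gaussian sequences with proportional covariances.

Constructions mark the limits of this result. It fails for one-sided contexts, for two time points, for Hölder signals, and without completeness. A Bell inequality shows that, for general data, a self-sufficient signal need not be an independent component at all.

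## 1 Introduction

Non-linear Independent Component Analysis (ICA) becomes identifiable when the sources have suitable temporal dependence (Hyvärinen and Morioka, 2017; Hälvä et al., 2021; Schell and Oberhauser, 2023). These guarantees concern a de-mixing function that recovers all sources at once. In linear ICA, one can also learn a single output and obtain a single source (Delfosse and Loubaton, 1995; Hyvärinen, 1999). Independence cannot serve as the criterion for one output, since it is a relation between several.

Liu (2025) proposed self-sufficiency as an alternative: other signals should not help to predict a masked value of a signal once its remaining values are known. His identifiability theorem still requires all outputs to form a diffeomorphism. Unlike independence, however, self-sufficiency makes sense for one signal. We can compare prediction from its own context with prediction from the context in the raw observations.

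We classify the locally Lipschitz scalar signals for which these two predictions agree, for independent sources that satisfy the regularity conditions of Assumption 2.2. Such a signal is a function of one source, or a monotone function of a sum of reparametrized Gaussian sources with proportional covariances (Theorem 2.4). The criterion involves no decoder, no other outputs and no knowledge of the number of sources. The sources need not be Markov or stationary.

We then construct examples that show how far this improvement extends. Masking is essential: a mixture of all sources can be self-sufficient with respect to the past and, separately, the future (Theorem 3.1). The Lipschitz and completeness conditions cannot be dropped (Proposition 3.2). Finally, the equivalence between self-sufficiency and independence has no one-signal version (Theorem 3.3).

## 2 From Invertible De-mixing to a Single Signal

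**Notations:** The source matrix $\mathbf S\in\mathbb R^{d\times T}$, $d\ge2$, has entries $s_{i,t}$ and columns $\mathbf s_t$. Its rows are independent. For $A\subseteq[T]$, $\mathbf S_A$ collects the columns in $A$, and $\mathbf S_{-t}$ omits column $t$. The same subscripts apply to other sequences. $L^2(\xi)$ is the $L^2$ space of the law of $\xi$. Analytic means real-analytic.

### 2.1 Self-sufficient ICA

We observe $\mathbf x_t=\mathbf f(\mathbf s_t)$, where $\mathbf f:\mathbb R^d\to\mathbb R^m$ is injective and locally Lipschitz. Liu (2025) takes $\mathbf f$ and the de-mixing function $\mathbf g$ to be diffeomorphisms of $\mathbb R^d$. With $\mathbf z_t=\mathbf g(\mathbf x_t)$, his objective is

$$\mathcal J=\sum_t\mathbb E\,\mathrm{KL}\Big[p(\mathbf z_t\mid\mathbf Z_{-t})\,\Big\Vert\,\prod_ip(z_{i,t}\mid z_{i,-t})\Big].$$

Under a condition on cross-derivatives of the source log-densities, $\mathcal J=0$ identifies the sources up to order and coordinate-wise maps.

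### 2.2 Self-sufficiency of One Signal

Let $g:\mathbb R^m\to\mathbb R$, and write $k=g\circ\mathbf f$ and $z_t=g(\mathbf x_t)=k(\mathbf s_t)$. If $g$ is locally Lipschitz, as a ReLU network is, then so is $k$. Since $\mathbf f$ is injective, conditioning on observations is the same as conditioning on sources.

**Definition 2.1.** The signal $z$ is *self-sufficient* if $z_t\perp\mathbf X_{-t}\mid z_{-t}$ for every $t\in[T]$.

Equivalently, the loss $\mathcal L(g)=\sum_tI(z_t;\mathbf X_{-t}\mid z_{-t})$ vanishes. This is the excess log-loss of masked prediction from the signal's own context. For an invertible $\mathbf g=(g_1,\dots,g_d)$, inserting $\prod_ip(z_{i,t}\mid\mathbf Z_{-t})$ into $\mathcal J$ gives

$$\mathcal J=\sum_{i=1}^d\mathcal L(g_i)+\sum_t\mathbb E\,\mathrm{KL}\Big[p(\mathbf z_t\mid\mathbf Z_{-t})\,\Big\Vert\,\prod_ip(z_{i,t}\mid\mathbf Z_{-t})\Big].$$

We keep one term of the first sum. We discard the other terms and the invertibility constraint.

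**Identifiability.** Our conditions concern each source separately.

**Assumption 2.2.** We have $T\ge3$, and each source has a positive continuous density on $\mathbb R^T$. Any three consecutive values $(\xi_1,\xi_2,\xi_3)$ of a source satisfy the following conditions, where $\ell_j(x\mid c)=p(\xi_j=x\mid\xi_A=c)/p(\xi_j=x)$.

- **(A1)** For each $j$ and each non-empty $A\subseteq\{1,2,3\}\setminus\{j\}$, the map $c\mapsto\ell_j(\cdot\mid c)$ is analytic from $\mathbb R^A$ into $L^2(\xi_j)$.
- **(A2)** If either of $a,b$ is fixed at any value and the other varies, the functions $\ell_2(\cdot\mid\xi_1=a,\xi_3=b)$ span a dense subspace of $L^2(\xi_2)$.
- **(A3)** For $j=1,3$, the operator $\varphi\mapsto\mathbb E[\varphi(\xi_2)\mid\xi_j]$ from $L^2(\xi_2)$ to $L^2(\xi_j)$ is compact and injective.

Condition (A2) and the injectivity in (A3) are completeness conditions. They say that each neighbour helps to predict every non-constant function of the masked value.

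**Proposition 2.3.** *Assumption 2.2 holds for every non-degenerate stationary Gaussian sequence with non-zero lag-one correlation. It also holds for stationary AR(1) sequences with logistic innovations and coefficient $0<|\rho|<1$.*

Call sources $i\neq j$ *Gaussian twins* if there are diffeomorphisms $u_i,u_j$ of $\mathbb R$ such that $(u_i(s_{i,t}))_t$ and $(u_j(s_{j,t}))_t$ are Gaussian vectors with proportional covariance matrices.

**Theorem 2.4 (Classification of self-sufficient signals).** *Let the sources be independent and satisfy Assumption 2.2. Let $k:\mathbb R^d\to\mathbb R$ be non-constant and locally Lipschitz. If $z_t=k(\mathbf s_t)$ is self-sufficient, then one of the following holds.*

1. *$k(\mathbf s)=h(s_i)$ for some $i$ and some function $h$.*
2. *$k(\mathbf s)=h\big(\sum_{i\in I}u_i(s_i)\big)$, where $|I|\ge2$, $h$ is strictly monotone, the $u_i$ are analytic diffeomorphisms of $\mathbb R$, and the sequences $(u_i(s_{i,t}))_t$, $i\in I$, are Gaussian with proportional covariance matrices.*

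*Conversely, the signals in case 2, and those in case 1 with $h$ injective, are self-sufficient. Hence all locally Lipschitz self-sufficient signals depend on at most one source if and only if there are no Gaussian twins.*

The proof is in Appendix A.3. There is no change-of-variables formula to differentiate, so we study the space of all functions of $k$. Self-sufficiency makes this space invariant under prediction. By compactness, it contains a non-constant finite sum of products of one-source functions. If $k$ mixes sources, predicting this function from both sides yields a matrix differential equation, which forces an additive structure. The summands then have exponential-affine conditional laws in all three directions, and this forces them to be Gaussian.

The usual form of identifiability follows. Suppose there are no twins and $d$ such signals together form an injective map. Then each source is used exactly once, and each $h$ is strictly monotone.

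## 3 Limits of Single-signal Identifiability

### 3.1 One-sided Contexts

One might hope to replace masked prediction by next-step prediction. This fails even if both directions of time are used.

**Theorem 3.1.** *For every $d\ge2$, there are independent stationary Markov sources that satisfy Assumption 2.2 and include no Gaussian twins, for which $z_t=\sum_{i=1}^de^{s_{i,t}}$ satisfies*

$$z_t\perp\mathbf S_{<t}\mid z_{<t}\qquad\text{and}\qquad z_t\perp\mathbf S_{>t}\mid z_{>t}\qquad\text{for all }t.$$

*In particular, the restriction of $z$ to two consecutive time points is self-sufficient.*

Thus three is the smallest possible sequence length in Theorem 2.4.

### 3.2 Regularity, Completeness and Loss of Information

**Proposition 3.2.**

*(a) There is a function $k:\mathbb R^d\to\mathbb R$ that is Hölder of every exponent below one and injective outside a null set. It gives a self-sufficient signal for all sources with densities, and this signal determines every source almost surely.*

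*(b) There are two independent stationary sources, not Gaussian twins, for which $\cos(s_{1,t}+s_{2,t})$ is self-sufficient. They satisfy Assumption 2.2 except for its completeness conditions. They also satisfy the source conditions of Liu's identifiability theorem at every interior time point.*

*(c) For $T=3$, there is a source satisfying Assumption 2.2 whose square is self-sufficient.*

Part (b) shows that the conditions for $d$ signals do not suffice for one. Part (c) shows that $h$ need not be injective in case 1 of Theorem 2.4.

### 3.3 Self-sufficiency without Independence

For positive densities, $\mathcal J=0$ is equivalent to independence of the recovered sequences (Liu, 2025, Proposition 3.1). This suggests a shortcut to Theorem 2.4: complete a self-sufficient signal to a system of independent components, and apply a known theorem. In general, no such completion exists.

**Theorem 3.3.** *There is a stationary Markov chain $\mathbf x_t=(z_t,y_t)$ on $\mathbb R^2$, with a positive analytic transition density, such that for every $T\ge2$:*

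1. *$z$ is self-sufficient;*
2. *there are no measurable maps $F_t$ and random element $w$, independent of $z$, with $y_t=F_t(z_t,w)$ for all $t$.*

The reason is that self-sufficiency is the no-signalling condition for the channel from $z$ to $\mathbf X$, with one party per time point. An independent complement would be a local hidden variable for this channel.

## 4 Related Work

The closest work is Liu (2025), from which we take the criterion. Lemma A.1 adapts his use of the intersection property of conditional independence. His theorem needs only twice differentiable conditional densities and self-sufficiency at one time point, but it needs $d$ outputs forming a diffeomorphism. Ours needs Assumption 2.2 and all time points, but only one output. Neither set of source conditions contains the other. Proposition 3.2(b) gives one direction. For the other, Gaussian AR(1) sources with distinct non-zero coefficients satisfy ours and fail his.

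Hyvärinen and Morioka (2017), Hälvä et al. (2021) and Schell and Oberhauser (2023) also identify the full source vector. Mikulasch and Zenke (2026) allow nuisance variables and identify a signal vector through the sufficient statistics of a predictive family. The twin obstruction is the classical one of second-order separation (Tong et al., 1991).

The closest one-output result is that of Sprekeler et al. (2014). They show that slow features are products of one-source eigenfunctions, and they extract sources successively, starting with the slowest. Step 1 of our proof uses the same product structure. Their guarantee concerns optimizers of a slowness objective, whereas Theorem 2.4 constrains every locally Lipschitz zero of a loss that vanishes at every source.

The one-sided analogue of Definition 2.1 is known as lumpability (Kemeny and Snell, 1960) or dynamical independence (Barnett and Seth, 2023). Theorem 3.1 uses the gamma law of Kibble (1941) and the additivity property of Shiga and Watanabe (1973). Lemma A.3 is related to work on reversible linear and compound autoregressions (Weiss, 1975; Darolles et al., 2006), and on compatible compound autoregressive conditionals for counts (Lu and Sun, 2025). Theorem 3.3 embeds a noisy version of the box of Popescu and Rohrlich (1994) in a Markov chain and applies the inequality of Clauser et al. (1969).

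## 5 Conclusions

Under Assumption 2.2 and without Gaussian twins, self-sufficiency of one non-constant, locally Lipschitz signal certifies that it depends on a single source. This is a population result. We give no algorithm or finite-sample bound, and any algorithm must exclude constant signals. We do not know whether analyticity and compactness can be removed, or whether a similar classification holds for vector-valued signals.

## A Missing Proofs

We use two classical theorems.

- **Marcinkiewicz's theorem** (see Kagan et al., 1973). A characteristic function that equals the exponential of a polynomial near zero is Gaussian, possibly degenerate.
- **Von Neumann's theorem.** For orthogonal projections $E,E'$ on a Hilbert space, $(EE'E)^n$ converges strongly to the projection onto the intersection of their ranges.

### A.1 Functions of a Self-sufficient Signal

Let $k$ satisfy the hypotheses of Theorem 2.4. Call a function on $\mathbb R^d$ *visible* if it equals a Borel function of $k$ Lebesgue-almost everywhere. Borel functions of visible functions are visible, and so are pointwise limits of sequences of them.

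**Lemma A.1.** *For every $A\subseteq[T]$, we have $\mathbf S_A\perp z\mid z_A$.*

*Proof.* The law of $\mathbf S$ is equivalent to the product of the laws of its columns. Hence the law of $z$ is equivalent to the product $\mu$ of its marginals.

For bounded $\Phi$, put $H(z)=\mathbb E[\Phi(\mathbf S_A)\mid z]$. For $t\notin A$, self-sufficiency gives $H=\mathbb E[\Phi(\mathbf S_A)\mid z_{-t}]$. So averaging over $z_t$ under $\mu$ leaves $H$ unchanged almost everywhere. Averaging successively over all $t\notin A$ shows that $H$ is a function of $z_A$. ∎

Label three consecutive time points $1,2,3$. The likelihood ratios of the vector process are tensor products of those of the sources. Analyticity, density of spans, compactness and injectivity pass to Hilbert tensor products, so (A1)–(A3) hold for the vector process.

Let $\varphi\in L^2(\mathbf s_j)$ be visible, and let $A\subseteq\{1,2,3\}\setminus\{j\}$ be non-empty. Then $\mathbb E[\varphi(\mathbf s_j)\mid\mathbf S_A]$ is analytic by (A1), and is a function of $z_A$ by Lemma A.1. By Fubini's theorem and continuity, we obtain:

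**(P)** *This conditional expectation is analytic, and is visible in each column for every fixed value of the other column.*

**Lemma A.2.** *If $\varphi$ is analytic and visible, then $\nabla\varphi\wedge\nabla k=0$ almost everywhere. Any two analytic visible functions satisfy $\nabla\varphi\wedge\nabla\tilde\varphi=0$ everywhere.*

*Proof.* We may take the functions to be real. The locally Lipschitz map $\Psi=(k,\varphi)$ sends almost every point into the graph $N$ of a Borel function, which is null in $\mathbb R^2$. The coarea formula gives

$$\int_{\Psi^{-1}(N)}|\nabla k\wedge\nabla\varphi|=\int_N\mathcal H^{d-2}(\Psi^{-1}(y))\,dy=0.$$

The set $\{\nabla k\ne0\}$ has positive measure. The analytic function $\nabla\varphi\wedge\nabla\tilde\varphi$ vanishes almost everywhere on it, hence identically. ∎

### A.2 A Characterization of the Gaussian Law

**Lemma A.3.** *Let $(\xi_1,\xi_2,\xi_3)$ be as in Assumption 2.2. Let $u:\mathbb R\to\mathbb R$ be analytic and non-constant, and put $Y_j=u(\xi_j)$. Suppose that for all $j,A$ as in (A1), all $c$, and all real $\theta$ near zero,*

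$$\mathbb E[e^{\mathrm i\theta Y_j}\mid\xi_A=c]=\kappa(\theta)\exp\Big(\sum_{t\in A}\psi_t(\theta)u(c_t)\Big),\tag{1}$$

*with continuous complex functions $\kappa,\psi_t$ depending on $(j,A)$. Then each $Y_j$ is Gaussian, and $u$ is a diffeomorphism of $\mathbb R$.*

*Proof.* Since $u'$ has isolated zeros, the joint and conditional laws of the $Y_j$ have densities. Let $J$ be the interval $u(\mathbb R)$.

*Step 1: if $J\ne\mathbb R$, the conditional Laplace transforms are exponential-affine.* After a sign change and a shift, $\inf J=0$. The function $L(\theta\mid c)=\mathbb E[e^{\theta Y_j}\mid\xi_A=c]$ is holomorphic for $\operatorname{Re}\theta<0$ and continuous up to the boundary.

Suppose $u(c)+u(c')=2u(c'')$ entrywise. By (1), $L(\theta\mid c)L(\theta\mid c')=L(\theta\mid c'')^2$ on a segment of the imaginary axis, hence on the half-plane. For real $\theta\le0$, it follows that $\log L(\theta\mid c)$ is a function of $u(c)\in J^A$ that satisfies Jensen's functional equation. It is bounded above, so it is affine:

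$$\mathbb E[e^{\theta Y_j}\mid\xi_A]=\exp\Big(\gamma(\theta)+\sum_{t\in A}\omega_t(\theta)Y_t\Big),\qquad\theta\le0.\tag{2}$$

The coefficients are linear combinations of finitely many functions $\log L(\theta\mid c)$. So they are analytic for $\theta<0$ and tend to zero as $\theta\uparrow0$. When $j=2$, no $\omega_t$ vanishes identically, by (A2) and (A3). Hence none of these is constant.

*Step 2: the marginals would be gamma laws with a common shape.* Let $\Lambda_j$ be the log-Laplace transform of $Y_j$, and $\Lambda$ that of $(Y_1,Y_2)$. For $\theta,\eta<0$, (2) gives

$$\Lambda(\theta,\eta)=\gamma(\eta)+\Lambda_1(\theta+\omega(\eta))=\tilde\gamma(\theta)+\Lambda_2(\eta+\tilde\omega(\theta)).$$

The arguments $x=\theta+\omega(\eta)$ and $y=\eta+\tilde\omega(\theta)$ are interior to the domains of $\Lambda_1$ and $\Lambda_2$. On some open set,

$$\Lambda_{\theta\eta}=\Lambda_1''(x)\,\omega'(\eta)=\Lambda_2''(y)\,\tilde\omega'(\theta)\ne0.$$

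Apply $\partial_\theta\partial_\eta\log|\cdot|$ and divide by $\Lambda_{\theta\eta}$:

$$\frac{(\log\Lambda_1'')''}{\Lambda_1''}(x)=\frac{(\log\Lambda_2'')''}{\Lambda_2''}(y).$$

The Jacobian of $(x,y)$ is $1-\omega'\tilde\omega'=1-\Lambda_{\theta\eta}^2/(\Lambda_{\theta\theta}\Lambda_{\eta\eta})$. It is positive because $(Y_1,Y_2)$ has a density. Both sides therefore equal a constant $\nu$. By analyticity, $(\log\Lambda_j'')''=\nu\Lambda_j''$ on $(-\infty,0)$ for $j=1,2$. The pair $(Y_3,Y_2)$ gives the same equation for $j=3$.

Put $v=(\Lambda_j'')^{-1/2}$. The equation reads $v'^2-vv''=\nu/2$, and differentiating it gives $v''=\mu v$ for a constant $\mu$. Since $v>0$ on a half-line, $\mu\ge0$. Also $\Lambda_j'(-\infty)=\inf J=0$, so $v^{-2}$ is integrable at $-\infty$.

If $\mu>0$, this integrability forces $v^{-2}$ to decay exponentially. Then $\Lambda_j(-\infty)$ is finite, so $Y_j$ has an atom at zero, which is impossible. Hence $v$ is affine and non-constant. Integrating, we find that $e^{-\Lambda_j/\alpha}$ is affine on $(-\infty,0]$, with the same $\alpha=2/\nu>0$ for all $j$. So the $Y_j$ have gamma laws. In particular, $J$ is unbounded, and every $\omega_t$ in (2) is non-positive.

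*Step 3: three such variables cannot exist.* On $(-\infty,0]^3$, put $F(\boldsymbol\theta)=(\mathbb Ee^{\boldsymbol\theta\cdot\mathbf Y})^{-1/\alpha}$. Integrating out two variables by (2) shows that $F$ is affine in the remaining argument. So $F$ is a polynomial of degree at most one in each variable.

Write $F(x,0,y)=c(x-x_0)(y-y_0)+c'$ with $c\neq0$. This is possible because, without an $xy$ term, the log-Laplace transform of $(Y_1,Y_3)$ would have a singular Hessian. By (2) with $j=2$ and $A=\{1,3\}$,

$$F(\boldsymbol\theta)=Q(\theta_2)\,F\big(\theta_1+\omega_1(\theta_2),\,0,\,\theta_3+\omega_3(\theta_2)\big),\qquad Q>0.$$

Compare coefficients in $\theta_1$ and $\theta_3$. The four functions

$$Q,\qquad Q_1=Q(\omega_1-x_0),\qquad Q_3=Q(\omega_3-y_0),\qquad Q_1Q_3/Q$$

are polynomials of degree at most one. If $Q$ has degree one, it divides $Q_1$ or $Q_3$. If $Q$ is constant, then $Q_1$ or $Q_3$ is constant. In both cases $\omega_1$ or $\omega_3$ is constant, contradicting Step 1. Hence $J=\mathbb R$.

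*Step 4: the case $J=\mathbb R$.* Use (1) with $j=2$ and $A=\{1\}$. Its modulus is at most one for all values $x=u(c_1)\in\mathbb R$. So $\psi_1=\mathrm i\lambda$ with $\lambda$ real.

Every characteristic function $\phi$ satisfies $|\phi(\theta+\eta)-\phi(\theta)\phi(\eta)|\le1$, by the Cauchy–Schwarz inequality. If $\lambda(\theta+\eta)\ne\lambda(\theta)+\lambda(\eta)$, a suitable $x$ makes the left side equal to $|\kappa(\theta+\eta)|+|\kappa(\theta)\kappa(\eta)|$. This is close to two for small $\theta,\eta$. So $\lambda$ is additive near zero, and $\lambda(\theta)=\beta\theta$ there. By (A3), $\beta\ne0$. The same linearity argument applies to $j=1$ and $A=\{2\}$.

Now let $\Lambda_j$ denote log-characteristic functions. Near zero,

$$\log\kappa(\eta)+\Lambda_1(\theta+\beta\eta)=\log\tilde\kappa(\theta)+\Lambda_2(\eta+\tilde\beta\theta).\tag{3}$$

If $\beta\tilde\beta=1$, evaluating (3) at $(0,\eta)$ and $(\beta\eta,0)$ gives $\kappa(\eta)\tilde\kappa(\beta\eta)=1$. This is impossible, since both factors have modulus below one for $\eta\ne0$.

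So $\theta+\beta\eta$ and $\eta+\tilde\beta\theta$ are independent coordinates. The mixed distributional derivative of (3) is

$$\beta\Lambda_1''(\theta+\beta\eta)=\tilde\beta\Lambda_2''(\eta+\tilde\beta\theta),$$

and both sides must be constant. Thus $Y_1$ is Gaussian. It has a density, so the constant is non-zero, and $Y_2$ is Gaussian too. The pair $(Y_3,Y_2)$ is treated in the same way.

Finally, if $u'(x_0)=0$, then $\mathbb P(|Y_2-u(x_0)|\le C\varepsilon^2)\ge\varepsilon/C$ for some $C$ and all small $\varepsilon$. This contradicts the boundedness of a Gaussian density. So $u$ is a diffeomorphism. ∎

### A.3 Proof of Theorem 2.4

*Step 1: a visible function of finite rank.* Let $P\varphi=\mathbb E[\varphi(\mathbf s_2)\mid\mathbf s_1]$. Then $P^*P=\bigotimes_iP_i^*P_i$, and each factor is compact, positive and injective. So every eigenspace of $P^*P$ is spanned by finitely many products of one-source functions.

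The visible mean-zero functions form a non-zero closed subspace of $L^2(\mathbf s_2)$. By (P), it is invariant under $P^*P$, so it contains a real eigenfunction $\varphi$. Thus $\varphi$ is visible and non-constant, and

$$\varphi\in V_1\otimes\dots\otimes V_d$$

for finite-dimensional spaces $V_i\subset L^2(s_{i,2})$. Choose the $V_i$ minimal. Then a linear map on $V_i$ that annihilates $\varphi$, when applied to the $i$-th factor, is zero.

Put $M(a,b)=\mathbb E[\varphi(\mathbf s_2)\mid\mathbf s_1=a,\mathbf s_3=b]$ and $w=M(0,\cdot)$. By (P) and (A2), $w$ is analytic, visible and non-constant. Let $I=\{i:\partial_iw\not\equiv0\}$. By Lemma A.2, neither $k$ nor any analytic visible function depends on coordinates outside $I$. If $|I|=1$, we are in case 1. From now on, $|I|\ge2$.

*Step 2: an additive structure.* For $e\in V_i$, define the function

$$(K_i^xe)(y)=\mathbb E[e(s_{i,2})\mid s_{i,1}=y,\ s_{i,3}=x].$$

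It is analytic in $(x,y)$, and each $K_i^x$ is injective by (A2). With $K^b=\bigotimes_iK_i^{b_i}$, we have $M(\cdot,b)=K^b\varphi$. For distinct $i,j\in I$, (P) and Lemma A.2 give

$$\partial_jw(b)\,\partial_{b_i}M(\cdot,b)=\partial_iw(b)\,\partial_{b_j}M(\cdot,b).\tag{4}$$

In the $i$-th tensor factor, take the quotient by $K_i^{b_i}V_i$. The right side of (4) becomes zero. Suppose $\partial_jw(b)\ne0$. Minimality of $V_i$ and injectivity of the other factors then give $(\partial_xK_i^x)V_i\subseteq K_i^xV_i$ at $x=b_i$. This holds for a dense set of $x$.

Near any $x$, evaluation at $\dim V_i$ suitable points $y$ turns $K_i^x$ into an invertible analytic matrix. By continuity, therefore,

$$\partial_xK_i^x=K_i^xC_i(x)\qquad\text{for all }x,$$

where $C_i(x)$ is an endomorphism of $V_i$, analytic in $x$. Let it act on the $i$-th factor of $\varphi$. Cancelling $K^b$ in (4) gives

$$\partial_jw(b)\,C_i(b_i)\varphi=\partial_iw(b)\,C_j(b_j)\varphi.\tag{5}$$

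Hence $C_i(x)\varphi$ and $C_j(x')\varphi$ are linearly dependent for a dense set of $(x,x')$, and so for all $(x,x')$. Neither vanishes identically, because $i,j\in I$. All these vectors therefore lie on one line:

$$C_i(x)\varphi=u_i'(x)\,\tilde\varphi,\qquad i\in I,$$

where $\tilde\varphi\ne0$, and each $u_i$ is analytic and non-constant with $u_i(0)=0$. Put

$$U(\mathbf s)=\sum_{i\in I}u_i(s_i).$$

By (5), $\nabla U\wedge\nabla w=0$. So every analytic visible function has gradient parallel to $\nabla U$, and so does $k$ almost everywhere.

By minimality, $C_i(x)=u_i'(x)D_i$ for a constant matrix $D_i$ with $D_i\varphi=\tilde\varphi$. Solving the differential equation gives $K_i^x=K_i^0e^{u_i(x)D_i}$. The $D_i$ act on different factors, so they commute, and they agree on $\varphi$. Writing $D$ for any one of them,

$$M(\cdot,b)=K^0e^{U(b)D}\varphi.$$

Since $K^0$ is injective, the coordinates of $e^{U(b)D}\varphi$ are linear combinations of finitely many functions $M(a,b)$. So they are visible in $b$. The orbit $\tau\mapsto e^{\tau D}\varphi$ is non-constant. It is therefore injective, either on $\mathbb R$ or modulo a period. Hence the closed subgroup

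$$\Gamma=\{\theta\in\mathbb R:e^{\mathrm i\theta U}\text{ is visible}\}$$

is not $\{0\}$.

*Step 3: exponential-affine conditionals.* Fix $\theta\in\Gamma$, and $j,A$ as in (A1). By independence,

$$\mathbb E[e^{\mathrm i\theta U(\mathbf s_j)}\mid\mathbf S_A=c]=\prod_{i\in I}m_i(c_i),\qquad m_i(c_i)=\mathbb E[e^{\mathrm i\theta u_i(s_{i,j})}\mid s_{i,A}=c_i].$$

Suppose this product is not identically zero. By (P), its gradient in column $t\in A$ is parallel to $\nabla U$. So the ratios

$$\frac{\partial_tm_i(c_i)}{m_i(c_i)\,u_i'(c_{i,t})},\qquad i\in I,$$

agree wherever they are defined. They depend on disjoint sets of variables and $|I|\ge2$, so they equal a constant $\psi_t(\theta)$. By continuity, $\partial_tm_i=\psi_tu_i'm_i$ everywhere. Thus

$$m_i(c_i)=\kappa_i(\theta)\exp\Big(\sum_{t\in A}\psi_t(\theta)u_i(c_{i,t})\Big),\tag{6}$$

and each $e^{\psi_t(\theta)U}$ is visible.

*Step 4: $\Gamma=\mathbb R$.* Otherwise, rescale $U$ so that $\Gamma=\mathbb Z$. Then $U$ is not visible. Taking the modulus of $e^{\psi_tU}$ shows that $\operatorname{Re}\psi_t=0$, and so $\psi_t\in\mathrm i\mathbb Z$.

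For $n\in\mathbb Z^3$, put $\chi_n=\exp(\mathrm i\sum_{t=1}^3n_tU(\mathbf s_t))$. Let $E_A$ denote conditional expectation given $\mathbf S_A$. By (6), both $E_{12}$ and $E_{13}$ map each $\chi_n$ to a multiple, possibly zero, of some $\chi_{n'}$. The vector $(U(\mathbf s_t))_{t\le3}$ has a density, so the Riemann–Lebesgue lemma gives

$$\sup_{n\ne n'}|\langle\chi_n,\chi_{n'}\rangle|<1.\tag{7}$$

Let $\chi=e^{\mathrm iU(\mathbf s_2)}$ and $B=E_{12}E_{13}E_{12}$. Since the density is positive, the ranges of $E_{12}$ and $E_{13}$ intersect in the range of $E_1$. By von Neumann's theorem, $B^r\chi\to E_1\chi$. This limit is non-zero by (A3).

Each $B^r\chi$ is a multiple of some $\chi_n$. By (7), these vectors eventually lie on one line, which contains $E_1\chi$. As $B$ fixes that line pointwise, $B^r(\chi-E_1\chi)=0$ for some $r$. Since $B$ is self-adjoint, $B(\chi-E_1\chi)=0$. Taking the inner product with $\chi-E_1\chi$ gives $E_{13}\chi=E_1\chi$.

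So the prediction of the non-constant function $\chi$ does not depend on $\mathbf s_3$, contradicting (A2). Hence $\Gamma=\mathbb R$, and $U$ is visible.

*Step 5: the form of $k$.* Step 3 now applies to every real $\theta$ and every three consecutive time points. For small $\theta$, the $m_i$ are non-zero at a fixed point where the $u_i'$ are non-zero. The ratios in Step 3 and (A1) then show that $\psi_t$ and $\kappa_i$ are continuous. By Lemma A.3, every $u_i(s_{i,t})$, $i\in I$, is Gaussian, and every $u_i$ is a diffeomorphism.

Use $u_i(s_i)$ as the $i$-th coordinate for $i\in I$. Then $U$ is linear, and the derivative of $k$ along its level sets vanishes almost everywhere. So $k=h(U)$ with $h$ locally Lipschitz.

Since $U$ is visible, $h$ is injective outside a null set $N$. If $h(x)=h(y)$ with $x<y$, then $h$ is non-constant on $[x,y]$ and takes an interval of values twice. Some such value lies outside the null set $h(N)$, a contradiction. So $h$ is strictly monotone.

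*Step 6: the whole sequences are Gaussian.* Fix $i\in I$. Let $Y_t$ and $U_t$ be the centred versions of $u_i(s_{i,t})$ and $U(\mathbf s_t)$, and put $R_t=U_t-Y_t$. The sequences $Y$ and $R$ are independent, with non-degenerate Gaussian one-time marginals. Set

$$\lambda_t=\frac{\operatorname{Var}Y_t}{\operatorname{Var}U_t}\in(0,1),\qquad W_t=(1-\lambda_t)Y_t-\lambda_tR_t.$$

The variables $W_t$ and $U_t$ are jointly Gaussian and uncorrelated, hence independent. By Lemma A.1 with $A=\{t\}$, $W_t$ is independent of the whole sequence $(U_1,\dots,U_T)$. The log-characteristic functions are smooth near zero, and there they satisfy

$$\Lambda_Y(\boldsymbol\theta+\eta(1-\lambda_t)\mathbf e_t)+\Lambda_R(\boldsymbol\theta-\eta\lambda_t\mathbf e_t)=\Lambda_Y(\boldsymbol\theta)+\Lambda_R(\boldsymbol\theta)-\tfrac12\eta^2\operatorname{Var}W_t.$$

The first two derivatives at $\eta=0$ give

$$\partial_t\Lambda_Y=\lambda_t\,\partial_t\Lambda_U,\qquad(1-\lambda_t)\,\partial_t^2\Lambda_Y=-\operatorname{Var}W_t.$$

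The second identity holds for every $t$, so $\Lambda_Y$ is a polynomial near zero. By Marcinkiewicz's theorem, $Y$ is Gaussian.

The first identity gives $\operatorname{Cov}(Y_t,Y_{t'})=\lambda_t\operatorname{Cov}(U_t,U_{t'})$. Consecutive values of $Y$ are correlated by (A3), so symmetry forces $\lambda_t=\lambda_{t+1}$. The covariance of $Y$ is therefore proportional to that of $U$. This holds for each $i\in I$, which proves case 2.

*The converse.* Case 1 with $h$ injective follows from independence of the sources. In case 2, write the covariances as $\lambda_i\Sigma$ with $\sum_i\lambda_i=1$. The residuals $u_i(s_{i,t})-\lambda_iU(\mathbf s_t)$ and the sources outside $I$ are jointly independent of $z$. Together with $z_{-t}$, they determine $\mathbf S_{-t}$. So $z$ is self-sufficient. ∎

### A.4 Proof of Proposition 2.3

**Gaussian sources.** Each likelihood ratio has the form $C(c)\exp(-\nu x^2+xL(c))$, with $\nu\ge0$, $C$ positive and analytic, and $L$ affine. This gives (A1).

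Let $\rho_1,\rho_2$ be the first two autocorrelations. Both regression coefficients of $\xi_2$ on $(\xi_1,\xi_3)$ equal $\rho_1/(1+\rho_2)\ne0$. So (A2) follows from uniqueness of the Laplace transform. The operators in (A3) are diagonal in the Hermite basis, with eigenvalues $\rho_1^n$.

**A criterion for Markov sources.** Consider a stationary chain with marginal density $\pi$ and transition density $r(x,y)\pi(y)>0$. Then (A1) holds if $x\mapsto r(x,\cdot)$ and $y\mapsto r(\cdot,y)$ are analytic into $L^\infty$. Indeed, the two-step ratios are their images under bounded operators, and

$$\ell_2(\cdot\mid a,b)=\frac{r(a,\cdot)\,r(\cdot,b)}{\int r(a,s)r(s,b)\pi(s)\,ds}.$$

By Cauchy's estimates, it suffices that both maps extend holomorphically near each real point, with uniformly bounded values.

**Logistic sources.** Here $r(x,y)=q(y-\rho x)/\pi(y)$, where $q(x)=1/(4\cosh^2(x/2))$. For real $x,m$ and $|\eta|\le1$,

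$$|q(x+\mathrm i\eta)|\le Cq(x),\qquad q(x-m)\le e^{|m|}q(x).$$

So $\pi$ is analytic and $q\le C'\pi$, and the criterion applies. Also $\iint r^2\,d\pi\,d\pi\le C'\mathbb Ee^{|\rho\xi_1|}<\infty$, which gives compactness.

Suppose a locally finite signed measure $\nu$ satisfies $\int q\,d|\nu|<\infty$ and $\int q(s-m)\,d\nu(s)=0$ for all $m$. Since

$$q(s-m)=e^{s+m}\int_0^\infty\tau e^{-\tau(e^s+e^m)}\,d\tau,$$

two applications of Laplace uniqueness give $\nu=0$. For (A2), apply this to $\varphi(s)q(b-\rho s)\,ds$ and to the image of $\varphi(s)q(s-\rho a)\,ds$ under $s\mapsto\rho s$. For (A3), apply it to $\varphi(s)\,ds$ and to the image of $\varphi(s)\pi(s)\,ds$ under the same map. ∎

### A.5 Proof of Theorem 3.1

Fix $\rho\in(0,1)$ and $\alpha>0$. Let $y_1$ have the gamma law with shape $\alpha$ and scale one. Given $y_t$, draw $N\sim\mathrm{Poisson}(\rho y_t/(1-\rho))$. Then draw $y_{t+1}$ from the gamma law with shape $\alpha+N$ and scale $1-\rho$. Relative to the law of $y_1$, the transition density is

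$$r(y,y')=\frac{e^{-\rho(y+y')/(1-\rho)}}{(1-\rho)^{\alpha}}\sum_{n\ge0}\frac{(\rho yy')^n}{(1-\rho)^{2n}\,n!\,(\alpha)_n}=\sum_{n\ge0}\rho^nL_n(y)L_n(y').$$

Here $(\alpha)_n$ is the rising factorial, the $L_n$ are the orthonormal Laguerre polynomials, and the second equality is the Hille–Hardy formula. Since $r$ is symmetric, the chain is stationary and reversible. Let the sources be independent copies of $\log y_t$.

The first series is $O(\exp(C\sqrt{|yy'|}))$, so the Markov criterion gives (A1). The Laguerre expansion gives (A3). For (A2), suppose $\varphi$ is orthogonal to $r(a,\cdot)r(\cdot,b)$ for all $a$. Expanding in $a$ shows that the $L^2$ function $\varphi(y)r(y,b)e^{-\rho y/(1-\rho)}$ is orthogonal to all polynomials. Hence $\varphi=0$.

If a reparametrized source were Gaussian, the leading non-constant eigenfunction of $P^*P$ would have a Gaussian law. That eigenfunction is $y-\alpha$, so there are no twins.

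Sums of independent Poisson variables are Poisson, and sums of independent gamma variables with a common scale are gamma. So the law of $z_t$ given $\mathbf S_{<t}$ is the transition above, started at $z_{t-1}$, with shape $d\alpha$. Reversibility gives the statement for $\mathbf S_{>t}$. ∎

### A.6 Proof of Proposition 3.2

**(a)** We construct bounded Lipschitz functions $k_n$, starting from $k_1=0$. At stage $n\ge2$, choose a mesh $\delta\le1/n$. Let $\Phi$ equal $m\delta$ on the interval $|x-m\delta|\le(1-2^{-n})\delta/2$ for each integer $m$, and be linear in between. Apply $\Phi$ coordinate-wise, and call products of these intervals *cells*.

Put $k_n=k_{n-1}\circ\Phi+\eta_n$. Here $\eta_n$ is constant on each cell and is chosen so that $k_n$ takes distinct values on the finitely many cells meeting $[-n,n]^d$. Its supremum and Lipschitz norms can be arbitrarily small. Let $\Delta_n$ be the least gap between these values.

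The Lipschitz constant of $k_n-k_{n-1}$ is bounded independently of $\delta$, while its supremum norm can be made arbitrarily small. By interpolation, we can arrange that

$$\|k_n-k_{n-1}\|_{C^{0,1-1/n}}\le\tfrac13\,2^{-n}\min(1,\Delta_2,\dots,\Delta_{n-1}).$$

The limit $k$ is Hölder of every exponent below one. Since $|k-k_n|\le\Delta_n/3$, it separates different stage-$n$ cells meeting $[-n,n]^d$.

The cells miss at most a fraction $d2^{-n}$ of the volume. By the Borel–Cantelli lemma, almost every point lies in a cell for all large $n$. Two distinct such points eventually lie in different cells. So $k$ is injective on a Borel set of full measure. Then $z_{-t}$ determines $\mathbf S_{-t}$ almost surely, and self-sufficiency follows.

**(b)** Let $F(x)\propto(1-\cos(x/3))/x^2$ be the Fejér density, and put $\pi(x)=(F(x)+F(x-1))/2$. This density is positive and analytic, and its Fourier transform vanishes outside $(-1/3,1/3)$. Let source 1 be the stationary chain with marginal $\pi$ and

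$$r(x,y)=1+\tfrac12\cos\big((x-y)/3\big).$$

It satisfies (A1) by the Markov criterion, and its transition operators have finite rank. Let source 2 be a logistic AR(1) sequence.

The conditional density of $s_{1,t}$ given all other entries of $\mathbf S$ is $\pi$ times a trigonometric polynomial with frequencies at most $2/3$. Its Fourier transform vanishes at all non-zero integers. So $s_{1,t}$ modulo $2\pi$ is uniform and independent of those entries. Hence $\cos(s_{1,t}+s_{2,t})$ is independent of $\mathbf S_{-t}$.

Liu's cross-derivative condition holds if, for every $\mathbf s$, there is $\mathbf s'$ with the following property. The vectors of mixed derivatives of $\log p(s_{i,t}\mid s_{i,-t})$ in $s_{i,t}$ and $s_{i,t\mp1}$, evaluated at $s_i$ and $s_i'$, are non-zero and non-proportional.

For $s_1'=s_1$, the first vector is $(1,1)/27$. The second is $2\rho\,(q(s_2-\rho s_2'),\,q(s_2'-\rho s_2))$, whose entries differ for large $s_2'$. Finally, $2\rho q(y-\rho x)$ is not a product of a function of $x$ and a function of $y$. So source 2 is not a reparametrized Gaussian sequence, and there are no twins.

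**(c)** Let $G$ be a standardized stationary Gaussian AR(1) sequence with coefficient $\rho\in(0,1)$. Independently, let $(\varepsilon_1,\varepsilon_3)$ equal $(1,1)$, $(1,-1)$ or $(-1,1)$ with probabilities $\frac12,\frac14,\frac14$. The source $(\varepsilon_1G_1,G_2,\varepsilon_3G_3)$ has density

$$p_0(\mathbf x)\cosh(\beta x_1x_2)\cosh(\beta x_2x_3)\Big[1+\tfrac12\tanh(\beta x_1x_2)+\tfrac12\tanh(\beta x_2x_3)\Big],$$

where $\beta=\rho/(1-\rho^2)$ and $p_0$ is proportional to a product of centred Gaussian densities.

Given the magnitudes, the probability of a sign pattern is one eighth of the bracket. Summing over the sign of $x_t$ removes every term containing $x_t$. So the square of the source is self-sufficient.

Each conditional density is a mixture of three Gaussian conditionals with analytic weights, which gives (A1). The operators in (A3) have Hermite eigenvalues $\rho^n$ or $\rho^n/2$. For (A2), fix $x_3$ and suppose that $\varphi(x_2)$ integrates to zero against the density for all $x_1$. By Laplace uniqueness, the part odd in $x_1$ shows that $\varphi$ is even. The part even in $x_1$ then shows that $\varphi=0$. The other side is symmetric. ∎

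### A.7 Proof of Theorem 3.3

Let $\gamma$ be the standard normal density. Put $A(y)=\tanh(ny)$ and $B(y)=\tanh(n(y^2-m_n))$, where $m_n$ is chosen so that $\int B\gamma=0$. By parity, $\int A\gamma=\int AB\gamma=0$. For large $n$, both $\int A^2\gamma$ and $\int B^2\gamma$ exceed $0.9$.

Let $z$ be a stationary Gaussian AR(1) sequence, and put $c(a,b)=0.9\cos(\pi ab)$. Given $z$, let $y$ have density

$$\prod_{t=1}^T\gamma(y_t)\prod_{t=1}^{T-1}\big[1+c(z_t,z_{t+1})A(y_t)B(y_{t+1})\big].$$

This defines a stationary Markov chain with a positive analytic transition density. Integrating out $y_t$ replaces the factors containing $y_t$ by one. These include all factors containing $z_t$. So the law of $y_{-t}$ given $z$ does not depend on $z_t$, and $z$ is self-sufficient.

We also have

$$e(z_1,z_2):=\mathbb E[A(y_1)B(y_2)\mid z]=c(z_1,z_2)\int A^2\gamma\int B^2\gamma.$$

Suppose $y_t=F_t(z_t,w)$ with $w$ independent of $z$. Then $e(a,b)=\mathbb E[A(F_1(a,w))B(F_2(b,w))]$ for almost all $(a,b)$. Since $|A|,|B|\le1$,

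$$e(a,b)+e(a,b')+e(a',b)-e(a',b')\le2$$

almost everywhere, and hence everywhere by continuity. At $a=b=0$ and $a'=b'=1$, the left side exceeds $4(0.9)^3>2$, a contradiction. ∎
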